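# Worst-Case Limits of Self-aware Social Learning over Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** In self-aware social learning, each of $N$ networked agents seeks the hypothesis behind its own data without knowing which other agents share it. Existing guarantees restrict how the true hypotheses are placed in the network. We ask what can be guaranteed for every placement. The *loss* of a rule is the largest number of agents that share a true hypothesis and fail to learn it asymptotically. For independent finite-alphabet observations with full support and a connected graph, we find the exact minimax loss and a decentralized algorithm that attains it. Our main result concerns agents that each distinguish at most $q$ classes among $M$ hypotheses. For fixed $d\ge1$, large $q$ and $N\ge(\log q)^{C(d)}$, the largest $M$ for which some choice of likelihoods permits worst-case loss at most $d$ is $q+q^d/N^{2d-1}$, up to a factor polylogarithmic in $q$. The impossibility half holds even for centralized rules. In comparison, the adaptive-weight algorithm of Ntemos, Bordignon, Vlaski and Sayed has worst-case loss at least $N/4-1$ for every such choice of likelihoods once $M>13q$.

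**Index Terms—** social learning, self-interested agents, identifiability, minimax bounds.

## I. Introduction

Classical social learning rules lead a connected network to one common hypothesis [2], [3]. Ntemos, Bordignon, Vlaski and Sayed [1] considered agents whose true hypotheses may differ. Their Self-Aware Social Learning (SASL) algorithm suppresses a link when no hypothesis fits the data at both of its ends. They proved that all agents learn if every link between different true hypotheses is suppressed and every remaining sub-network can identify its hypothesis.

The first condition depends on the unknown true hypotheses. An example in [1] shows that one poorly informed agent can violate it and merge two groups. It is therefore natural to ask how much of the conclusion any algorithm can retain without these conditions. An agent that confuses two hypotheses cannot be right under both, so some failures are unavoidable. We ask that their number be small in every group of agents sharing a hypothesis. We make three contributions.

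1. We determine the minimax loss for any given likelihoods in the model of [1], and attain it by a decentralized algorithm.
2. We show that SASL can lose about a quarter of the network as soon as the number of hypotheses $M$ exceeds $13q$, where $q$ bounds the number of classes an agent distinguishes.
3. For fixed $d$, large $q$ and $N$ at least polylogarithmic in $q$, we determine up to a polylogarithmic factor the largest $M$ for which some likelihoods permit loss $d$. Random likelihoods attain this limit. The main work is to show that no structured choice does substantially better.

Other work on heterogeneous true hypotheses uses adaptive strategies [4], community-structured graphs [5], or knowledge of the number of clusters [6]. To our knowledge, the limit for unrestricted placements has not been determined before.

The quantity that governs the loss is known in list decoding as the weight of an agreement hypergraph [7]. The bounds in [8], [9] concern a bounded number of codewords at a time. For the related problem of perfect hashing with a fixed number of coordinates, Wei and Ge [10] recently attained the optimal exponent, which can exceed that of random constructions. Here both the number of coordinates and the relevant sets of codewords grow, and random constructions turn out to have the optimal exponent.

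The closest results to our converse come from extremal graph theory. Janzer, Sudakov and Tomon [11] determined, up to logarithmic factors, the size of the smallest subgraph of prescribed average degree that a graph must contain. Their bound suggests our exponent, and we borrow the idea of attaching many pieces to a small set of roots. Our subgraph must also use each agent consistently, which is a rainbow-type constraint. Known results on rainbow subgraphs [12], [14] essentially cover the case $d=1$, and we use Janzer's closed-walk argument [12] in a weighted form similar to [13]. The new step is to combine the rainbow constraint with the sharp size bound for every $d\ge2$.

### A. Notation

Logarithms have base two, $[q]=\{1,\dots,q\}$, and $x_+=\max\{x,0\}$. We write $\mathbb I\{\cdot\}$ for an indicator and $\|\cdot\|_F$ for the Frobenius norm.

## II. Problem Formulation

The agents $\mathcal N=[N]$ communicate over a connected undirected graph. The hypothesis set $\Theta$ has $M$ elements. Agent $k$ has true hypothesis $\theta^{(k)}$ and observes $\zeta_{k,i}\sim L_k(\cdot|\theta^{(k)})$ at times $i\ge1$. The *configuration* $(\theta^{(1)},\dots,\theta^{(N)})$ may be any element of $\Theta^N$. A *cluster* is the set of all agents with a given true hypothesis. It need not be connected.

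**Assumption 1 (Observation model).** The observation alphabets are finite and all likelihoods have full support. Given the configuration, observations are independent across agents and time.

**Definition 1 (Classes, profiles and resolution).** Two hypotheses are in the same *class* of agent $k$ if they give it the same likelihood. A *profile* $P=(P_1,\dots,P_N)$ selects one class for each agent. The profile of a configuration selects the classes containing the true hypotheses. The likelihoods have *resolution* $q$ if each agent has at most $q$ classes.

The true class $P_k$ is denoted $\Theta_k^\star$ in [1]. We describe likelihoods of resolution $q$ by maps $f_k:\Theta\to[q]$ whose nonempty fibers are the classes. Every choice of maps is allowed by Assumption 1: take $L_k(\zeta|\theta)=(1+\mathbb I\{\zeta=f_k(\theta)\})/(q+1)$ for $\zeta\in[q]$.

A *rule* produces a belief $\mu_{k,i}$ on $\Theta$ for each agent and time. It may be randomized, and it may use all likelihoods and all observations up to time $i$. Agent $k$ *learns* if $\mu_{k,i}(\theta^{(k)})\to1$ in probability.

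**Definition 2 (Loss).** The *loss* of a rule at a configuration is the largest number of agents in one cluster that do not learn. Its *worst-case loss* is the maximum over all configurations. We let $M_d(N,q)$ be the supremum of the values of $M$ for which some likelihoods of resolution $q$ and some rule have worst-case loss at most $d$.

## III. Learning by Matching

For a profile $P$ and $T\subseteq\Theta$, define

$$
F_P(T)=\sum_{k\in\mathcal N}\big(|P_k\cap T|-1\big)_+,\qquad
d(P)=\max_{T\ne\emptyset}\left\lceil\frac{F_P(T)}{|T|}\right\rceil. \tag{1}
$$

An agent can settle on only one hypothesis of its class, and $F_P(T)$ counts the members of $T$ that must be passed over. The next lemma is a standard use of Hall's theorem, in the manner of Hakimi's orientation theorem [15].

**Lemma 1 (Balanced assignment).** For any nonempty sets $P_1,\dots,P_N\subseteq\Theta$, there are $y_k\in P_k$ such that

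$$
|\{k:\theta\in P_k,\ y_k\ne\theta\}|\le d(P)\quad\text{for all }\theta\in\Theta. \tag{2}
$$

*Proof.* See Appendix A. ∎

Such an assignment can be found by bipartite matching. Fix one deterministic procedure for doing so.

---

**Algorithm. Learning by Matching.** Each agent starts with a uniform local belief $\pi_{k,0}$ and an empty table. At each time $i\ge1$, agent $k$ does the following.

1. Update $\pi_{k,i}(\theta)\propto L_k(\zeta_{k,i}|\theta)\pi_{k,i-1}(\theta)$.
2. Enter the set of maximizers of $\pi_{k,i}$ in its table, with label $k$ and time stamp $i$.
3. Exchange tables with its neighbors and keep the newest entry for each label.
4. Compute the assignment of Lemma 1 for the sets in its table.
5. Put all its belief on $y_k$.

---

An agent needs only its own likelihoods and label. Its messages contain up to $N$ subsets of $\Theta$, whereas those of SASL contain two belief vectors.

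**Theorem 1 (Exact minimax loss).** Under Assumption 1, for every profile $P$:

1. Every rule has loss at least $d(P)$ at some configuration with profile $P$.
2. Learning by Matching has loss at most $d(P)$ at every configuration with profile $P$.

Hence the least possible worst-case loss is $\max_Pd(P)$.

*Proof.* See Appendix A. ∎

### A. Comparison with Adaptive Weights

In SASL, agent $k$ gives weight $1$ to itself and weight $\sum_\theta\pi_{k,i}(\theta)\pi_{\ell,i}(\theta)$ to each neighbor $\ell$. Normalizing these weights gives the $k$th column of a matrix $A_i=[a_{\ell k,i}]$. Starting from uniform beliefs, the agent computes

$$
\mu_{k,i}(\theta)\propto\prod_\ell\big(L_\ell(\zeta_{\ell,i}|\theta)\mu_{\ell,i-1}(\theta)\big)^{a_{\ell k,i}}. \tag{3}
$$

It then reports either $\mu_{k,i}$ or $\pi_{k,i}$, according to a threshold test.

**Proposition 1 (Worst-case loss of SASL).** Under Assumption 1, on every connected graph and for all likelihoods of resolution $q$ with $M>13q$, SASL has worst-case loss at least $N/4-1$.

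*Proof.* See Appendix B. ∎

## IV. Analysis of the Optimal Loss

In a large network, SASL thus has bounded worst-case loss only if $M=O(q)$. The main theorem shows how far this range can be extended.

**Theorem 2 (Largest number of hypotheses).** For every integer $d\ge1$ there are constants $C$ and $q_0$ such that, for $q\ge q_0$ and $N\ge(\log q)^C$,

$$
\max\left\{q,\left\lfloor\frac{q^d}{14\cdot2^dN^{2d-1}}\right\rfloor\right\}
\le M_d(N,q)\le
(\log q)^C\left(q+\frac{q^d}{N^{2d-1}}\right). \tag{4}
$$

*Proof.* See Appendix C. ∎

Some lower bound on $N$ is necessary, since $M_d(N,q)=\infty$ for $N\le d$. The converse rests on the following statement about arbitrary maps.

**Proposition 2 (Existence of a dense profile).** For every integer $d\ge1$ there is a constant $C_0$ with the following property. Let $\beta=\log(MN)$ and suppose that

$$
\beta\ge C_0,\qquad N\ge\beta^{C_0},\qquad M\ge\beta^{C_0}\left(q+\frac{q^d}{N^{2d-1}}\right). \tag{5}
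$$

Then for all maps $f_1,\dots,f_N:\Theta\to[q]$, there are a profile $P$ and a set $T$ with $F_P(T)>d|T|$.

*Proof.* See Appendix D. ∎

The exponent has an informal explanation. Choose a set $S$ of about $N$ *seed* hypotheses. Roughly a fraction $N^2/q$ of all hypotheses are confused with a seed by some agent. Keep those with $d-1$ such confusions, and join two of them when another agent confuses them. The resulting graph has degree about $(NM/q)(N^2/q)^{d-1}$, which is large when $M\gg q^d/N^{2d-1}$.

Each small subgraph with more edges than vertices raises $F_P(T)-d|T|$ by at least one, so more than $d|S|$ of them pay for the seeds. The difficulty is that a profile gives each agent only one class. All these confusions must be compatible, even for highly structured maps.

For networks of polynomial size, Theorem 2 gives the loss exactly, apart from boundary cases.

**Corollary 1 (Optimal loss in polynomial-size networks).** Fix $\rho>1$ and $\nu>0$, and let $M=\lceil q^\rho\rceil$ and $N=\lceil q^\nu\rceil$. Let $d^\star$ be the least worst-case loss over all rules and all likelihoods of resolution $q$. If $\nu<1/2$ and $(\rho-\nu)/(1-2\nu)$ is not an integer, then for all large $q$,

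$$
d^\star=\left\lceil\frac{\rho-\nu}{1-2\nu}\right\rceil .
$$

If $\nu\ge1/2$, then $d^\star\to\infty$ as $q\to\infty$.

*Proof.* For fixed $d\ge1$, (4) gives $M_d(N,q)=q^{\max\{1,\ \nu+d(1-2\nu)\}+o(1)}$. Deleting hypotheses cannot increase $\max_Pd(P)$. So for large $q$, loss at most $d$ is attainable if $\rho<\nu+d(1-2\nu)$, and is unattainable if the reverse strict inequality holds. The latter is always the case for $d=1$. ∎

## V. Examples

**Example 1 (Known clusters).** Let $q\ge N$ be a prime power, and let $\Theta$ consist of the polynomials of degree at most $d$ over $\mathbb F_q$. Let the maps $f_k$ be evaluations at distinct points. If the clusters are revealed, every cluster with more than $d$ agents can interpolate its hypothesis. Loss at most $d$ is then possible with $M=q^{d+1}$. In the range of Theorem 2 where $q^d/N^{2d-1}\ge q$, not knowing the clusters therefore costs a factor of at least $qN^{2d-1}$ in $M$, up to logarithms.

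**Example 2 (Three levels of performance).** Let $N=\lceil q^{1/4}\rceil$ and $M=\lceil q^{3/2}\rceil$, with $q$ a large prime power. With known clusters, Example 1 gives loss at most one. With unknown clusters, the optimal worst-case loss is exactly three. SASL has worst-case loss at least $N/4-1$ for all likelihoods of resolution $q$.

## VI. Conclusions

Self-aware learning admits guarantees that hold for every placement of the true hypotheses. For a fixed loss $d$ and networks of at least polylogarithmic size, the best likelihoods support $q+q^d/N^{2d-1}$ hypotheses, up to a polylogarithmic factor. We have not determined that factor, the smallest network size at which the formula applies, or the least communication needed to attain it.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $n_P(\theta)$ be the number of sets $P_k$ containing $\theta$, and let $N_P(T)$ be the number meeting $T$. Then

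$$
F_P(T)=\sum_{\theta\in T}n_P(\theta)-N_P(T). \tag{6}
$$

Let each $\theta$ request $(n_P(\theta)-d(P))_+$ of the agents whose sets contain it. If all members of $T$ make positive requests, (1) and (6) show that their total request is at most $N_P(T)$. By Hall's theorem, all requests can be met with disjoint sets of agents. Assign each remaining agent any element of its set. This proves Lemma 1.

For part 1 of Theorem 1, all configurations with profile $P$ give the observations the same law. Under that law, agent $k$'s belief converges to one on at most one hypothesis. Call it $y_k$, choosing $y_k$ arbitrarily if there is none.

For any $\theta$, some configuration with profile $P$ gives hypothesis $\theta$ to every agent with $\theta\in P_k$. Its loss is at least $|\{k:\theta\in P_k,\ y_k\ne\theta\}|$. The sum of these numbers over $\theta\in T$ is at least $F_P(T)$. Taking a maximizing $T$ in (1) proves part 1.

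For part 2, hypotheses in the same class have equal local beliefs. By the strong law of large numbers, almost surely the set of maximizers of $\pi_{k,i}$ eventually equals $P_k$ for every $k$. Since the graph is connected, all tables eventually contain $P$. All agents then compute the same assignment, and (2) bounds the loss. ∎

## Appendix B: Proof of Proposition 1

We may assume $N\ge4$. Choose a spanning tree and an agent $k_0$ whose removal leaves tree components of size at most $N/2$. These components can be divided into two groups, each with at least $(N-1)/3$ agents. Indeed, either one component is that large and forms a group alone, or we add components until their total first reaches that size.

Call a hypothesis *exposed* if it is a singleton class for more than $N/12$ agents. Fewer than $12q$ hypotheses are exposed. Since $M>13q$, two unexposed hypotheses $\theta\ne\theta'$ lie in one class of $k_0$. Give $\theta$ to $k_0$ and the first group, and $\theta'$ to the second group. The true classes at the two ends of every tree edge intersect.

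By [1, Theorem 1], $A_i$ converges almost surely to a matrix $A_\infty$ with positive diagonal, whose entry for two neighbors is positive exactly when their true classes intersect. Hence $A_\infty^N$ has positive entries.

Let $\lambda_i$ be the vector with entries $\log(\mu_{k,i}(\theta)/\mu_{k,i}(\theta'))$. By (3), $\lambda_i=A_i^{\mathsf T}(\lambda_{i-1}+b_i)$, where the vectors $b_i$ are uniformly bounded. Write $\operatorname{osc}$ for the largest entry of a vector minus its smallest. Almost surely, all sufficiently late products of $N$ consecutive matrices $A_i^{\mathsf T}$ have entries at least some $\alpha>0$. Thus

$$
\operatorname{osc}(\lambda_{i+N})\le(1-\alpha)\operatorname{osc}(\lambda_i)+O(1),
$$

and $\operatorname{osc}(\lambda_i)$ is almost surely bounded.

It follows that in one of the two clusters, no belief (3) converges to one on the true hypothesis. An agent whose true class is not a singleton has $\pi_{k,i}(\theta^{(k)})\le1/2$, so reporting its local belief does not help. At least $(N-1)/3-N/12\ge N/4-1$ agents of that cluster fail. ∎

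## Appendix C: Proof of Theorem 2

*Construction.* Injective maps give loss zero with $M=q$. Now let $M$ be the second term of the maximum in (4). We may assume $q\ge2N^2$, since otherwise $M\le q$. Choose all values $f_k(\theta)$ independently and uniformly.

By (6), $F_P(T)>d|T|$ means that $\sum_{\theta\in T}(n_P(\theta)-d)>N_P(T)$. This inequality survives deleting the hypotheses with $n_P(\theta)\le d$. If more than $N+1$ remain, it holds for any $N+1$ of them. It therefore suffices to exclude sets of size $\tau\le N+1\le2N$.

Fix such a set $T$. Let $X_k$ be one less than the largest intersection of $T$ with a class of agent $k$. Then $\max_PF_P(T)=\sum_kX_k$ and $\mathbb P(X_k\ge a)\le\binom{\tau}{a+1}q^{-a}$. For $z=q/(N\tau)\ge1$,

$$
\mathbb Ez^{X_k}\le1+\sum_{a\ge1}\frac{\tau N^{-a}}{(a+1)!}\le1+\frac\tau N .
$$

By Markov's inequality and independence, the probability that some set of size $\tau$ has $\sum_kX_k>d\tau$ is at most

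$$
\binom M\tau3^\tau z^{-d\tau}\le\left(\frac{9M\tau^{d-1}N^d}{q^d}\right)^\tau\le3^{-\tau}.
$$

These bounds sum to less than one. Some choice of maps therefore has $\max_Pd(P)\le d$, and Theorem 1 applies.

*Converse.* Put $C=C_0+1$ and $Q=q+q^d/N^{2d-1}$, and suppose $M>(\log q)^CQ$. Keep $N'=\min\{N,q\}$ agents and $M'=\lceil(\log q)^CQ\rceil$ hypotheses. Then $q+q^d/(N')^{2d-1}\le2Q$. For large $q$ we also have $\log q\le\log(M'N')\le(d+2)\log q$, so (5) holds for the smaller system.

Proposition 2 gives a profile with $d(P)>d$. Extending it to the original system does not decrease $F_P(T)$. By Theorem 1, every rule has worst-case loss greater than $d$. ∎

## Appendix D: Proof of Proposition 2

Suppose that $F_P(T)\le d|T|$ for all $P$ and $T$. Taking $|T|=2$ shows that

$$
|\{k:f_k(\theta)=f_k(\theta')\}|\le2d\quad\text{whenever }\theta\ne\theta'. \tag{7}
$$

Constants in $O(\cdot)$ depend only on $d$, and $C_0$ is sufficiently large in terms of $d$. Set

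$$
r=d-1,\qquad n=\lfloor N/d\rfloor,\qquad K=\beta^d,\qquad t=\lfloor n/\beta^{20d^2}\rfloor .
$$

By (5), $t\ge K$. Let $h$ be the largest power of two with $h^r\le t$, taking $h=1$ if $r=0$. Put $H=ht$.

Fix disjoint sets of agents $\mathcal C_0,\dots,\mathcal C_r$, each of size $n$. The numbers $s\in\{1,\dots,r\}$ are called *layers*. When $r=0$, statements about layers are vacuous.

### A. A Random Edge

A *vertex* is a tuple $u=(\theta,(c_s,j_s)_{s=1}^r)$. It has a hypothesis $\theta$ and, in each layer, an agent $c_s\in\mathcal C_s$ and an index $j_s\in[H]$. An *edge* is a triple $(u,k,u')$ with *label* $k\in\mathcal C_0$ and $f_k(\theta)=f_k(\theta')$, where primes denote the coordinates of $u'$. We place $u$ and $u'$ in separate left and right copies of the vertex set.

Let $\phi_c(\theta,\cdot)$ be the uniform distribution on agent $c$'s class containing $\theta$. Consider the following experiment.

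1. Draw a uniform vertex $u$ and an independent uniform label $k$.
2. Draw an array of seeds $R=(R_{s,j})$, independently given $u$. The entry $R_{s,j_s}$ has law $\phi_{c_s}(\theta,\cdot)$. All other entries are uniform on $\Theta$.
3. Draw $u'$ as a conditionally independent copy of $u$ given $(R,k,f_k(\theta))$.

The experiment is symmetric in $u$ and $u'$. Given $R$, the probability of a vertex is proportional to

$$
w(u)=\prod_s\phi_{c_s}(\theta,R_{s,j_s}).
$$

The probability of an edge is proportional to its *weight*

$$
\frac{w(u)w(u')}{Z(k,f_k(\theta))}, \tag{8}
$$

where $Z(k,z)$ is the sum of $w$ over vertices whose hypothesis is mapped to $z$ by $f_k$. Vertices with $w=0$ are discarded. Given $R$ and either endpoint, the label is uniform.

**Lemma 2 (Distinct endpoints).** $\mathbb P(\theta'=\theta)=O(1/\beta)$.

*Proof.* Given $\theta$, the density of $R$ with respect to the uniform law $\mathbb P_0$ is $\Lambda(\theta,R)=\prod_s\Lambda_s$, where

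$$
\Lambda_s=\frac M{nH}\sum_{c\in\mathcal C_s}\sum_{j\in[H]}\phi_c(\theta,R_{s,j}).
$$

We have $\mathbb P(R_{s,j_s}=\theta)\le q/M\le1/\beta$. The terms with $j\ne j_s$ contribute at most one to $\mathbb E\Lambda_s$. On the event $R_{s,j_s}\ne\theta$, the remaining terms contribute

$$
\frac1{n^2H}\sum_{\theta\ne v}\Big(\sum_c\phi_c(\theta,v)\Big)^2
\le\frac{2d}{n^2H}\sum_c\sum_{\theta,v}\phi_c(\theta,v)^2\le\frac{2dq}{nH}.
$$

Here we used (7), Cauchy–Schwarz, and the fact that $\sum_{\theta,v}\phi_c(\theta,v)^2$ is the number of classes of $c$. By Markov's inequality, except with probability $O(1/\beta)$,

$$
\Lambda(\theta,R)\le\Lambda^*:=\beta^r\big(1+2dq/(nH)\big)^r .
$$

Let $\Gamma(R,k,z)=\sum_{v:f_k(v)=z}\Lambda(v,R)$. Given $(\theta,R,k)$, the probability that $\theta'=\theta$ is $\Lambda(\theta,R)/\Gamma(R,k,f_k(\theta))$. Given $k$, the pair $(R,f_k(\theta))$ has probability $\mathbb P_0(R)\Gamma/M$. Hence $\mathbb E[1/\Gamma]\le q/M$, and

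$$
\mathbb P(\theta'=\theta)\le O(1/\beta)+q\Lambda^*/M .
$$

For $r\ge1$ we have $H^r\ge2^{-r}t^d$, while for $r=0$ we have $\Lambda^*=1$. In both cases $q\Lambda^*=O(\beta^{r+20d^3})(q+q^d/N^{2d-1})$, which is at most $M/\beta$ by (5). ∎

### B. Typical Edges

The *pattern* of an edge is the set of layers in which $j_s=j'_s$. Fix a pattern $J$ that has probability at least $2^{-r}$.

We next group the edges so that each useful group involves few seeds. Independently of the experiment, give each pair $(s,j)$ an independent uniform binary string $\xi_{s,j}$ of length $\log h$. For $a\in\{0,\dots,\log h\}^r$, define the following functions of an edge:

$$
\Sigma_0=\big((j_s)_{s\in J},\ (j_s\bmod h)_{s\notin J}\big),\qquad
\Sigma_s=\big(\Sigma_{s-1},\ \text{the first }a_s\text{ bits of }\xi_{s,j'_s}\big).
$$

There are at most $\beta^r$ vectors $a$.

*Mass* will mean conditional probability given $(R,\xi)$. For a function $Y$ of an edge, let $m[Y]$ be the mass of the edges of pattern $J$ on which $Y$ has the same value as on the sampled edge.

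If $a_s<\log h$, let $I_s$ be the set of indices $j$ with the following property: the edges counted in $m[\Sigma_{s-1}]$ whose right index in layer $s$ is $j$ have mass at least $m[\Sigma_{s-1}]/(2^{a_s}t)$. If $a_s=\log h$, let $I_s=[H]$. In both cases $|I_s|\le2^{a_s}t$.

**Lemma 3 (Typical edges).** Except with probability $O(1/\beta)$, if the sampled edge has pattern $J$, then the following hold for every $a$ and every layer $s$.

**(a)** We have $m[\Sigma_0,k]\le(K/n)m[\Sigma_0]$. Also, $m[Y,k]\le(Kt/n)m[Y]$ when $Y$ is $(\Sigma_{s-1},j'_s)$, $(\Sigma_r,u)$ or $(\Sigma_r,u')$.

**(b)** $m[\Sigma_s]\ge2^{-a_s}m[\Sigma_{s-1}]/K$.

**(c)** $m[\Sigma_s,k]\le m[\Sigma_{s-1},j'_s,k]+K2^{-a_s}m[\Sigma_{s-1},k]$.

**(d)** For at most $Kt$ indices $j\in I_s\setminus\{j'_s\}$, the strings $\xi_{s,j}$ and $\xi_{s,j'_s}$ agree in their first $a_s$ bits.

**(e)** If $s\notin J$, then $c_s\ne c'_s$. Moreover, for such $s$ let $Y$ be $\Sigma_r$ or $(\Sigma_r,u)$. Among the edges counted in $m[Y]$, consider those whose right agent in layer $s$ is $c'_s$ and whose two indices in that layer both differ from $j'_s$. Their mass is at most $(K^2/n)m[Y]$. The same holds with left and right exchanged, for $Y$ equal to $\Sigma_r$ or $(\Sigma_r,u')$.

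*Proof.* It suffices to show that each assertion fails with probability $O(1/K)$ for fixed $a$ and $s$. We use a simple observation. If a set of mass $x$ contains at most $D$ disjoint parts, then the parts of mass less than $x/(KD)$ have total mass at most $x/K$. This immediately gives (b).

For (a), on edges of pattern $J$, each listed $Y$ consists of a function $X$ of one endpoint together with data taking at most $D\le h^r\le t$ values. For $Y=\Sigma_0$ we can take $D=1$. Let $x$ be the mass of all edges, of any pattern, having the sampled value of $X$. Uniformity of the label gives $m[Y,k]\le x/n$. The observation gives $m[Y]\ge x/(KD)$ except with probability $1/K$.

For (c) and (d), condition on $R$, the sampled edge, and the strings of earlier layers. The string of each index other than $j'_s$ agrees with $\xi_{s,j'_s}$ in its first $a_s$ bits with probability $2^{-a_s}$. Both assertions follow from Markov's inequality.

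For (e), use symmetry to generate $(u',R,k)$ first and $u$ last. Let $\mathcal F$ be the information consisting of $k$, $\xi$, all coordinates of $u'$ except $c'_s$, and all entries of $R$ except $R_{s,j'_s}$. Then $c'_s$ is uniform on $\mathcal C_s$ and independent of $\mathcal F$.

Delete all vertices with index $j'_s$ in layer $s$, and recompute (8) with the resulting denominators $Z^-\le Z$. These *reduced weights* are determined by $\mathcal F$, and they are at least the original weights on the remaining edges. A remaining vertex $u$ in the appropriate class is drawn with probability $w(u)/Z\le w(u)/Z^-$. The right side is a probability distribution determined by $\mathcal F$. Consequently, every $\Psi\ge0$ with $\sum_c\Psi(\mathcal F,u,c)\le1$ satisfies

$$
\mathbb E\big[\Psi(\mathcal F,u,c'_s)\,\mathbb I\{j_s\ne j'_s\}\big]\le1/n. \tag{9}
$$

Taking $\Psi=\mathbb I\{c=c_s\}$ handles the first assertion of (e).

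The set of edges counted in $m[Y]$ is specified by $(\mathcal F,u)$. Let $\widehat W$ be its reduced weight, and let $\widehat W(c)$ be the part with right agent $c$ in layer $s$. Apply (9) to $\Psi=\widehat W(c)/\widehat W$, with $0/0=0$. Except with probability $1/K$,

$$
\widehat W(c'_s)\le(K/n)\widehat W. \tag{10}
$$

It remains to compare $\widehat W$ with the original weight $W$ of the same set. Define the *upper weight* of an edge as its largest reduced weight over all deletions of one layer-$s$ index that it does not use. Upper weights depend only on $R$ and $s$.

Fix a label $k$ and a class $z$. The corresponding edges have total weight $Z=Z(k,z)$. Deleting an index that carries at most half of $Z$ at most doubles each weight. At most one index carries more than half, and deleting it leaves total reduced weight at most $Z$. The total upper weight is therefore at most three times the total original weight.

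Thus the values of $Y$ whose upper weight exceeds $K$ times their original weight have mass at most $3/K$. Outside these values, $\widehat W\le KW$. Together with (10), this proves (e). The argument with left and right exchanged is the same. ∎

### C. A Graph with Few Seeds and Few Conflicts

Two vertices *conflict* if, in some layer, they have the same agent and different indices. Two edges *clash* if they have the same label or have conflicting endpoints.

**Lemma 4 (Selection of a graph).** Let $\gamma=2^{-5r-1}\beta^{-r}$. There are an array $R$, a probability measure $\omega$ on its edges of positive weight, and an edge set $E_0$ with $\omega(E_0)\ge\gamma$, such that:

1. The endpoints of each edge of $E_0$ have distinct hypotheses. In $E_0$, no left vertex conflicts with a right vertex.
2. The set $S$ of seeds $R_{s,j}$ indexed by vertices of $E_0$ has size $O(Kt)$.
3. Each edge of $E_0$ clashes with edges of $E_0$ of total measure $O(K^{2d}/n)$.
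4. For each edge of $E_0$ and each of its endpoints $x$, the edges of $E_0$ at $x$ that clash with it have measure at most $\delta\,\omega(x)$. Here $\delta=O(Kt/n)$, and $\omega(x)$ is the measure of all edges at $x$.

*Proof.* Call an edge *good* if it has pattern $J$, has $\theta\ne\theta'$, and satisfies (a)–(e) of Lemma 3. The sampled edge is good with probability at least $2^{-r-1}$.

Assign each good edge its own vector $a$ by successively choosing the least $a_s$ for which $j'_s\in I_s$. For this vector, put $\varrho_s=m[\Sigma_s,k]/m[\Sigma_s]$. If $a_s=0$, then $\varrho_s=\varrho_{s-1}$. Otherwise, minimality gives

$$
m[\Sigma_{s-1},j'_s]<\frac{2\,m[\Sigma_{s-1}]}{2^{a_s}t},
$$

and (a)–(c) yield $\varrho_s\le2K^2/n+K^2\varrho_{s-1}$. Since $\varrho_0\le K/n$,

$$
\varrho_r=O(K^{2r+1}/n). \tag{11}
$$

By averaging, we can fix $a$, $R$ and $\xi$ so that the good edges assigned $a$ have mass at least $2^{-r-1}\beta^{-r}$. The values of $\Sigma_r$ partition the edges of pattern $J$. In some part, these good edges make up at least that fraction of the mass. Let $\omega$ be the normalized mass on this part.

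Give every agent and every pair $(s,j)$ an independent random sign. From the good edges just selected, keep those for which, in each layer outside $J$, the left agent and index are positive and the right agent and index are negative. In these layers $c_s\ne c'_s$ and $j_s\ne j'_s$, so each edge is kept with probability at least $16^{-r}$. Some choice of signs gives a set $E_0$ with $\omega(E_0)\ge\gamma$.

A layer in $J$ has only one index throughout the part, so it causes no conflicts. In the other layers, the signs separate left agents from right agents. This proves property 1.

In each layer, $\Sigma_0$ allows at most $t$ left indices. All edges of $E_0$ have the same set $I_s$, so (d) allows at most $Kt+1$ right indices. This proves property 2.

Outside $J$, the signs also separate left indices from right indices. Every conflict within $E_0$ is therefore covered by (e). Property 3 follows from (11) and (e). Property 4 follows from (a) and (e), with $\delta=(Kt+rK^2)/n$. ∎

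### D. Small Subgraphs with a Surplus Edge

Put $p=\lceil4d\beta\rceil$. The number of vertices on both sides is at most $2M(nH)^r\le2^p$.

**Lemma 5 (One unit of surplus).** Every $E\subseteq E_0$ with $\omega(E)\ge\gamma/2$ contains $3p$ pairwise non-clashing edges that span at most $3p-1$ vertices.

*Proof.* Set $\eta=\beta^{-5}$ and $\gamma'=(\gamma/2)(\eta/(8d))^{2r}$. Since $\delta=O(\beta^{d-20d^2})$, we have $\delta\le\eta\gamma'$.

*Step 1: Cleaning.* A *feature* is a pair consisting of a side and a layer. Its value on an edge is the agent, in that layer, of the endpoint on that side. A feature is *frozen* on an edge set if, at each vertex of the opposite side, all incident edges have the same value.

Start with $E'=E$, and write $\omega'(x)$ for the measure of $E'$ at $x$. Given an unfrozen feature, call a vertex $x$ on the opposite side *biased* if one value carries measure greater than $\eta\,\omega'(x)$ at $x$.

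Suppose the vertices biased for some unfrozen feature carry measure at least $\omega(E')/(8d)$. Keep only the edges at those vertices that have the locally heaviest value. This freezes the feature, keeps frozen features frozen, and retains at least a fraction $\eta/(8d)$ of the measure. After at most $2r$ repetitions the process stops, with $\omega(E')\ge\gamma'$.

Delete every vertex that is biased for an unfrozen feature. This removes measure at most $\omega(E')/4$. Then, keeping $E'$ and $\omega'$ fixed, repeatedly delete any vertex $x$ whose remaining edges have measure less than

$$
\big(\omega'(x)+\omega(E')\,\omega(x)\big)/8 .
$$

These thresholds sum to $\omega(E')/2$, so a nonempty edge set $E''$ remains.

Consider the random walk on $E''$ that chooses each edge in proportion to $\omega$. From any vertex, a given label has probability at most $8\delta/\gamma'\le8\eta$. A given value of an unfrozen feature of the side being entered also has probability at most $8\eta$.

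For a frozen feature, all neighbors of a vertex $x$ on the opposite side have the same agent in that layer. They also have the same index. Otherwise every edge at $x$ would clash with one of two fixed edges at $x$. Their total measure would be at most $2\delta\omega(x)<\gamma'\omega(x)/8$, contrary to the cleaning. Thus a frozen feature causes no conflict within a connected component of $E''$.

*Step 2: Closed walks.* This step follows [12], [13]. Let $D_x$ be the measure of $E''$ at $x$. Give an edge $\epsilon$ between $x$ and $y$ the value $\omega(\epsilon)/\sqrt{D_xD_y}$, and let $B$ be the symmetric matrix obtained by summing these values over parallel edges. It has eigenvalue one.

Draw a closed walk of length $2p$ with probability proportional to the product of its edge values. The normalizing constant is $\operatorname{tr}B^{2p}=\|B^p\|_F^2\ge1$. The law is invariant under rotation. Given the initial and middle vertices, the two halves are independent and identically distributed walks between them.

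Mark the steps in one of the following ways: mark every step by its label, or fix an unfrozen feature and mark the steps entering its side by its value. Let $B_c$ be the part of $B$ contributed by steps with mark $c$. Let $\omega^c_{xy}$ be the measure of the edges giving such steps from $x$ to $y$. For every vector $g$, Cauchy–Schwarz gives

$$
\sum_c\|B_cg\|^2\le\sum_{c,x}\Big(\sum_y\frac{\omega^c_{xy}}{D_x}\Big)\Big(\sum_y\frac{\omega^c_{xy}\,g_y^2}{D_y}\Big)\le8\eta\|g\|^2 .
$$

The probability that the first step has the same mark as a specified step of the second half is therefore at most

$$
\frac{\sum_{x,z}(B^p)_{xz}\max_c(B_cB^{p-1})_{xz}}{\|B^p\|_F^2}
\le\frac{\big(\sum_c\|B_cB^{p-1}\|_F^2\big)^{1/2}}{\|B^p\|_F}
\le\sqrt{8\eta}\,\frac{\|B^{p-1}\|_F}{\|B^p\|_F}\le4\sqrt\eta .
$$

The last inequality uses Hölder's inequality on the at most $2^p$ eigenvalues:

$$
\operatorname{tr}B^{2p-2}\le2(\operatorname{tr}B^{2p})^{1-1/p}\le2\operatorname{tr}B^{2p}.
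$$

Any two steps can be rotated so that one is first and the other lies in the second half. A union bound over pairs of steps and ways of marking shows that some mark repeats with probability $O(p^2\sqrt\eta)=O(\beta^{-1/2})<1/3$. If no mark repeats, the labels are distinct and no two vertices conflict.

Finally, draw the initial and middle vertices as above, and then draw three conditionally independent walks of length $p$ between them. Each pair forms a closed walk with the preceding law. With positive probability, none of the three pairs repeats a mark. The walks then give $3p$ pairwise non-clashing edges on at most $2+3(p-1)$ vertices. ∎

### E. Construction of the Profile

Let $G=d|S|+1=O(Kt)$. Apply Lemma 5 successively $G$ times, each time first deleting from $E_0$ all edges that clash with an edge already chosen. This is possible because, by Lemma 4, the total deleted measure is at most

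$$
3pG\cdot O(K^{2d}/n)=O\big(\beta^{1+d(2d+1)-20d^2}\big)\le\gamma/2 .
$$

We obtain $3pG$ edges with distinct labels and no conflicting vertices. The set $U$ of hypotheses of their vertices satisfies $|U|\le3pG-G$. Put $T=U\cup S$.

Give the label of each chosen edge the class containing the two distinct hypotheses of that edge. These agents contribute at least $3pG$ to $F_P(T)$.

An agent $c\in\mathcal C_s$, $s\ge1$, that appears in a chosen vertex appears with only one index $j$. Give it the class containing $R_{s,j}$. Since the chosen vertices have positive weight, this class contains the hypothesis of every chosen vertex that uses $c$. It also contains a member of $S$. Hence each hypothesis in $U\setminus S$ contributes at least one to $F_P(T)$ in each of the $r$ layers.

Give the remaining agents arbitrary classes. Then

$$
F_P(T)\ge3pG+r|U\setminus S|\ge G+d|U\setminus S|=d|T|+1 .
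$$

This contradicts the initial assumption and proves Proposition 2. ∎
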